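# Strongly Markovian Systems as Limits of Systems without Constraints

Claude

*Autonomous unpublished manuscript*

A random system on a finite graph is strongly Markovian when each of its subsystems is Markovian. We ask whether such a system, with finitely many states per site and some configurations forbidden, is a limit of strongly Markovian systems in which nothing is forbidden. We prove that it always is, provided finitely many spare states may be added at each site. If no states may be added, the graphs on which the answer is yes for all finite state spaces are exactly those with no induced diamond (a square with one diagonal). Examples show that the number of spare states cannot be bounded independently of the graph, and that on fixed state spaces the limits cannot in general be recognized by polynomial equations.

**KEY WORDS:** Strongly Markovian systems; constraints; conditional independence; clan potentials.

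## 1. PRELIMINARIES

We use the vocabulary of Moussouris [1]. The vertices of a finite graph $G$ are *sites*, the neighbors of a site form its *environment*, and a set of mutually adjacent sites is a *clan*. Each site $z$ has a set of states $\Omega_z$, assumed finite throughout. A *system* is a probability distribution $P$ on $\prod_z\Omega_z$. It is *positive* if no configuration has probability zero. We write $X_S$ for the random state of a set of sites $S$, and call its distribution $P_S$ a *subsystem*.

The system is *strongly Markovian* if every $P_S$ is Markovian on the subgraph induced by $S$. That is, for disjoint sets $A,B,C$,

$$X_A \text{ and } X_B \text{ are independent given } X_C \text{ whenever no edge joins } A \text{ to } B. \tag{SM}$$

By the chain rule it is enough to check (SM) when $A$ and $B$ are single sites. If every $P_S$ is a product of functions of clans in $S$, then (SM) holds.

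Moussouris found Markov systems that are not limits of positive Markov systems, and he introduced (SM) as a way around this behavior. He showed that under (SM) every zero of $P$ is caused by a *barrier*, a forbidden state of some clan. Softening the barriers expresses $P$ as a limit of positive Markov systems. These approximations, however, have no reason to satisfy (SM). We ask whether the limit can be taken inside the new class.

Call $P$ a *strong limit* if it is a limit of positive strongly Markovian systems on the same graph and state spaces. Call it a *strong limit with spare states* if this becomes true when the $\Omega_z$ are suitably enlarged and $P$ is extended by zero.

For ordinary Markov systems spare states are of no use, since a positive Markov system stays Markovian when conditioned on the original states. For strongly Markovian systems they remove every obstruction (Theorem 2). Without them, the answer depends on the *diamond*, the four-site graph with a single nonadjacent pair. All strongly Markovian systems on $G$ are strong limits exactly when $G$ has no induced diamond (Theorems 1 and 5).

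Two simple tools will be needed. The first is to *split* a state into *twins*, which share its probability in fixed positive proportions and otherwise behave alike. One twin keeps the old name. Splitting multiplies each $P_S$ by functions of single sites, so it preserves both (SM) and positivity. A state of probability zero at a site can thus be deleted, and restored after approximation as a twin with a small share. In Section 2 we may therefore assume that the one-site distributions $p_z$ are positive.

The second tool is the product formula of Ref. 1. Under (SM) there are functions $\psi_K\ge0$, indexed by the clans with at least two sites, such that

$$P_S=\prod_{z\in S}p_z\prod_{K\subseteq S}\psi_K\qquad\text{for every }S. \tag{F}$$

To see this, induct on $S$. If $S$ is a clan, define $\psi_S$ by (F), giving it the value 0 wherever another factor vanishes; there $P_S=0$ as well. If $S$ contains nonadjacent sites $u,v$, then both sides of (F) satisfy $P_SP_{S-u-v}=P_{S-u}P_{S-v}$, and both vanish wherever $P_{S-u-v}$ does.

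Before going on we place the question among earlier results. For ordinary Markov systems it was settled by the balanced conditions of Ref. 1, later studied algebraically by Geiger, Meek, and Sturmfels [2] and by Kahle, Rauh, and Sullivant [3]. Those conditions are binomial equations. The sums occurring in (SM) put it outside that theory. Paget [4] related (F) to log-linear models. Geiger and Heckerman [5] studied the pairwise form of (SM) under the name of mutual irrelevance. Their results show that a positive two-state system satisfying (SM) falls apart into independent clans. Boege et al. [6] treat Gaussian models that combine marginal and conditional independence, and find components consisting of singular distributions. We know of no earlier treatment of strong limits.

Among our tools, the following are classical: Möbius inversion, random signs with a prescribed product, the covariance argument for weak transitivity used in Theorem 3, and the description of the Segre variety by transversals used in Lemma 3.

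## 2. PROOFS OF APPROXIMATION

When distinct maximal clans never share an edge, each of them can be softened separately.

**Theorem 1.** If $G$ has no induced diamond, every strongly Markovian system on $G$ is a strong limit.

*Proof.* The environment of a site $z$ contains no induced three-site path. It is therefore a disjoint union of clans $L_1,\dots,L_m$ with no edges between them. Unless $z$ is isolated, the maximal clans through $z$ are the $K_i=L_i+z$.

For each maximal clan put $r_K=P_K/\prod_{z\in K}p_z$. Every edge lies in just one maximal clan, so (F) reads $P=\prod_z p_z\prod_K r_K$.

Let $A_z$ denote averaging over $x_z$ with weights $p_z$. The $X_{L_i}$ are mutually independent, both unconditionally and given $X_z$. Hence

$$A_z\prod_i r_{K_i}=\prod_i A_zr_{K_i}. \tag{A}$$

Averaging over $L_i$ shows that (A) survives the replacement of any of the $r_{K_i}$ by 1. Both sides are linear in each $r_{K_i}$, so (A) also holds for $r'_K=(1-\epsilon)r_K+\epsilon$.

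Put $Q=\prod p_z\prod r'_K$, and let $r'_{K,S}$ be the average of $r'_K$ over $K-S$. Each site other than $z$ occurs in at most one factor of (A), so we may average (A) over any set of such sites. Summing out sites one at a time then gives

$$Q_S=\prod_{z\in S}p_z\prod_K r'_{K,S}.$$

Thus $Q$ has total mass 1 and satisfies (SM). It is positive, and it tends to $P$ as $\epsilon\to0$. ∎

On a general graph, a change on one clan disturbs the clans that overlap it. We shall first repair the damage with rare states that may carry negative factors, and then exchange those states for legitimate ones.

A *scheme* consists of state spaces, each containing a *blank* state $o$, together with weights $p_z>0$ and real factors $\psi_K$ on the clans with at least two sites. We require $\psi_K=1$ whenever a site of $K$ is blank. The scheme is *normal* if, for every site $z$ and all states of the other sites,

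$$\sum_{x_z}p_z(x_z)\prod_{K\ni z}\psi_K(x_K)=1. \tag{N}$$

Apply (N) with blanks at the sites already summed out. This shows that the marginals of $\prod p_z\prod\psi_K$ are given by (F), and that its total mass is 1. So a normal scheme with positive factors defines a positive strongly Markovian system. Splitting a state, which divides its weight and copies its factors, preserves normality.

The exchange uses twins that carry auxiliary functions. We write $\chi_J=\prod_{j\in J}\chi_j$ and $[n]=\{1,\dots,n\}$. The following lemma is proved in the appendix.

**Lemma 1.** Let $n\ge1$ and $0<\epsilon\le\frac12$. The states at a site of a normal scheme can be split, and real functions $\chi_1^\pm,\dots,\chi_n^\pm$ defined on the resulting states, so that:

(a) $\chi_j^+(o)=0$, and for every nonempty proper $J\subset[n]$ the sum of $p\chi_J^+$ over the twins of any one old state is zero.

(b) $\chi_j^-(o)=1$, the $\chi_j^-$ vanish except on twins of $o$, and $\sum p\chi_J^-=1$ for every nonempty $J$.

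(c) $\chi^+_{[n]}+\chi^-_{[n]}=1$ at every state.

The blank keeps half its weight, and every other state keeps at least the fraction $1-\epsilon$. The numbers of twins depend only on $n$. The values of the functions depend only on $n$, $\epsilon$, and $p(o)$.

**Lemma 2.** Let $\xi\ne o$ be a state at a nonisolated site $w$ of a normal scheme. Suppose $p_w(\xi)$ is below a certain positive threshold, which depends only on $G$, $\epsilon$, the weights of the blanks, and an upper bound for the $|\psi_K|$. Then, after splitting the states in the environment of $w$ as in Lemma 1, we can delete $\xi$, halve $p_w(o)$, and add new states at $w$, so that the scheme is again normal. All factors involving a new state at $w$ are positive. The number of new states, and an upper bound for their factors, depend only on $G$.

*Proof.* Let $N$ be the environment of $w$, let $\mathcal L$ be the set of nonempty clans in $N$, and let $\mathcal L_v$ consist of those containing $v$. Call $\prod_{L\in\mathcal L}\psi_{L+w}(\cdot,x_w)$ the *influence* of the state $x_w$. Condition (N) at $w$ says that the weighted sum of the influences is 1. Write $\theta_L=\psi_{L+w}(\cdot,\xi)$ and $\Theta=\prod_L\theta_L$.

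At each $v\in N$ apply Lemma 1 with $n=|\mathcal L_v|$, and label the functions $\chi^\pm_{L,v}$ for $L\in\mathcal L_v$. For each map $T:N\to\{+,-\}$ and each $\sigma\in\{\pm1\}^{\mathcal L}$ define

$$g_L=1+\eta\,\sigma_L\,\theta_L\prod_{v\in L}\chi_{L,v}^{T(v)},\qquad g=\prod_{L\in\mathcal L}g_L.$$

Here $\eta>0$ is chosen so that all the $g_L$ lie between $\frac12$ and $\frac32$. This choice depends only on the quantities listed in the lemma.

Add a state $(T,\sigma)$ at $w$, with factors

$$\psi_{L+w}\big(x_L,(T,\sigma)\big)=\prod_{M\subseteq L}g(x_M,o)^{(-1)^{|L-M|}},$$

where $(x_M,o)$ is blank outside $M$. These factors are positive, bounded in terms of $G$, and equal to 1 when a site of $L$ is blank. Since $\log g$ is a sum of functions of clans, the same formula gives 1 on sets $L$ that are not clans. By Möbius inversion the influence of $(T,\sigma)$ is therefore $g/g(o)$, and the product of its factors over $L\in\mathcal L_v$ is $g/g|_{x_v=o}$.

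*Condition (N) at $v\in N$.* Let $E_v$ denote summation over $x_v$ with weights $p_v\prod_{K\ni v,\,K\not\ni w}\psi_K$. The old condition at $v$, with $x_w=o$ and with $x_w=\xi$, gives

$$E_v1=1,\qquad E_v\prod_{L\in\mathcal L_v}\theta_L=1.$$

For the new states we must show that $E_v\prod_{L\in\mathcal L_v}g_L$ equals the value of the same product at $x_v=o$. Write $g_L=1+a_L\theta_L\chi^{T(v)}_{L,v}$, where $a_L$ does not involve $x_v$. Then

$$E_v\prod_{L\in\mathcal L_v}g_L=1+\sum_{\emptyset\ne J\subseteq\mathcal L_v}a_J\,E_v\big[\theta_J\chi_J^{T(v)}\big],$$

with the subscript $J$ denoting a product as before.

If $T(v)=-$, only twins of the blank contribute, and on them all old factors equal 1. By (b) each bracket sums to 1. The total is $\prod(1+a_L)$, which is the value at $x_v=o$.

If $T(v)=+$, the terms with $J\ne\mathcal L_v$ vanish by (a). For $J=\mathcal L_v$, (c) and (b) give

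$$E_v[\theta_J\chi^+_J]=E_v[\theta_J]-E_v[\theta_J\chi_J^-]=1-1=0.$$

The total is 1, which is again the value at $x_v=o$.

*Condition (N) at $w$.* The average of $g$ over $\sigma$ is 1. The average of $g\prod_L\sigma_L$ over $\sigma$ is

$$\eta^{|\mathcal L|}\,\Theta\prod_{v\in N}\ \prod_{L\in\mathcal L_v}\chi^{T(v)}_{L,v},$$

and by (c) the sum of this over $T$ is $\eta^{|\mathcal L|}\Theta$. Give $(T,\sigma)$ the weight

$$2^{-|N|-|\mathcal L|}\,g(o)\Big[\tfrac12p_w(o)+2^{|N|}\eta^{-|\mathcal L|}p_w(\xi)\prod_L\sigma_L\Big].$$

This is positive when $p_w(\xi)<2^{-|N|-1}\eta^{|\mathcal L|}p_w(o)$. The weighted influences of the new states add up to $\frac12p_w(o)+p_w(\xi)\Theta$, which is exactly what was removed.

At the remaining sites (N) does not involve $w$. ∎

We can now prove the general result.

**Theorem 2.** Every strongly Markovian system is a strong limit with spare states. The number of spare states needed is bounded in terms of $G$ and the sizes of the $\Omega_z$.

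*Proof.* Start from (F), and fix a small $\epsilon>0$. There are three stages.

*(a) A normal scheme with nonnegative factors.* At each site $z$, list the clans $L_1,\dots,L_m$ of its environment that have at least two sites. Add states $o=o_0,o_1,\dots,o_m$, each of weight $\epsilon$, and multiply the old weights by $1-(m+1)\epsilon$. Extend each $\psi_K$ by the value 1 wherever an added state occurs.

Say that $L$ is *blocked* in a configuration if this $\psi_L$ vanishes. For every $z$ and $i$, multiply $\psi_{L_i+z}$ by a function $\gamma_{z,i}$. It equals 1 unless $L_i$ is blocked, and in that case

$$\gamma_{z,i}=\begin{cases}1&\text{if }x_z=o_j\text{ with }j<i,\\ (1-i\epsilon)/\epsilon&\text{if }x_z=o_i,\\ 0&\text{otherwise.}\end{cases}$$

The factors still equal 1 whenever a site is blank.

To check (N) at $z$, we may ignore the $\gamma_{u,i}$ with $u\ne z$. Such a function affects a term only when a clan containing $z$ is blocked, and then the term is already zero.

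Suppose no $L_i$ is blocked, and let $S$ be the set of neighbors of $z$ in old states. Then $P_S(x_S)>0$ by (F). Comparing (F) for $S$ and $S+z$ shows that the old states contribute $1-(m+1)\epsilon$. The added states contribute $(m+1)\epsilon$.

Otherwise let $L_i$ be the first blocked clan. Then $o_0,\dots,o_{i-1}$ contribute $i\epsilon$, the state $o_i$ contributes $1-i\epsilon$, and the others contribute nothing. So (N) holds in both cases. On the original configurations the product of all the factors has not changed, since a blocked clan occurs only where $P=0$.

*(b) Filling the zeros.* Let $0<\delta<\epsilon$. Split each nonblank state at $z$ according to the outcomes of independent variables $\lambda_{K,z}$, one for each factor $\psi_K$ with $K\ni z$. Each takes the value $\delta^2$ with probability $1-\delta$ and the value $-\delta(1-\delta)$ with probability $\delta$. Put $\lambda_{K,z}(o)=0$, and replace $\psi_K$ by

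$$\psi_K+\prod_{z\in K}\lambda_{K,z}.$$

The $\lambda_{K,z}$ are independent with mean zero, so (N) is preserved.

The twin with every $\lambda_{K,z}>0$ keeps the old name. Call these twins and the blanks *good*, and all other states *bad*. A factor is positive when all its arguments are good. The bad states have weights $O(\delta)$, and there are none at isolated sites. The factors are bounded independently of $\delta$.

*(c) Removing the bad states.* Visit the sites in turn, and remove the bad states at each by repeated use of Lemma 2. Twins inherit the status of their parent, and the new states are good. It remains true that factors with good arguments are positive. A site already visited never acquires another bad state, so the process ends.

The number of steps and the final numbers of states depend only on $G$ and the original sizes. At every step the weights of the blanks and the bound on the factors are independent of $\delta$, while the bad weights remain $O(\delta)$. Hence all the thresholds of Lemma 2 are met if $\delta$ is small enough in terms of $\epsilon$.

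We obtain a positive strongly Markovian system $Q$. On the original states its factors differ from those of stage (a) by at most $\delta$, and its weights are $(1-O(\epsilon))p_z$. So $Q\to P$ on the original configurations as $\epsilon\to0$. Since $Q$ has total mass 1, its mass elsewhere tends to zero. ∎

## 3. SYSTEMS WITH PERSISTENT CONSTRAINTS

We now show that the spare states are needed. The simplest obstruction arises when several sites copy one site $w$ under mutually exclusive conditions. In a positive system these conditions sometimes hold together, and $w$ then needs extra states to keep the copies independent.

Let $G_m$ consist of a clan $\{w,c_1,\dots,c_m\}$ and sites $y_1,\dots,y_m$, where $y_i$ is adjacent to $w$ and $c_i$ only. Capitals denote the random states. Let $R_i$ be the list of all $C_j,Y_j$ with $j\ne i$. Every nonadjacent pair contains some $y_i$. So (SM) holds if each $Y_i$ is independent of $R_i$ given any subset of $\{W,C_i\}$.

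**Theorem 3.** For $m\ge2$ there is a strongly Markovian system $P$ on $G_m$, with three states at each $c_i$ and two at every other site, with the following property. Every positive strongly Markovian system on the same or larger state spaces, at total variation distance less than $1/(8m)$ from $P$, has at least $m+1$ states at $w$.

*Proof.* Let $W,Y_1,\dots,Y_m$ be independent fair signs, and choose an index $k$ uniformly and independently of them. Put $C_i=0$ if $i=k$ and $Y_i=W$, and otherwise put $C_i=Y_i$.

Then $Y_i$ is independent of $(W,R_i)$. It is determined by $(W,C_i)$, and by $C_i$ alone when $C_i\ne0$. Given $C_i=0$, we have $C_j=Y_j$ for all $j\ne i$, and these signs are still independent of $Y_i$. This proves (SM).

Let $Q$ be a positive system as in the statement, and put $f_i(x)=Q(Y_i=1\mid C_i=0,W=x)$. For either sign $x$, the system $P$ gives probability $1/(4m)$ to the event $\{C_i=0,\ W=x\}$, and on this event $Y_i=x$. Hence $f_i(1)>\frac12>f_i(-1)$.

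Now condition $Q$ on $C_1=\dots=C_m=0$, and let $\phi>0$ be the resulting distribution of $W$. By (SM), the conditional probability of $Y_i=1$ given $W$ is still $f_i(W)$. Also $Y_i$ and $Y_j$ are independent, whether or not $W$ is given. So $f_1,\dots,f_m$ are nonconstant and pairwise uncorrelated under $\phi$. Together with the constant function they give $m+1$ linearly independent functions on $\Omega_w$. ∎

For ordinary Markov systems, the limits are singled out by the balanced equations [1, Theorems 3 and 4]. Strong limits admit no such description.

**Theorem 4.** On $G_2$, with at most four states per site, there is a line segment of strongly Markovian systems $P_t$, $|t|\le\frac23$, such that $P_t$ is a strong limit exactly when $|t|\le\frac13$. Hence no set of polynomial equations characterizes the strong limits on these state spaces.

*Proof.* Give $w$ four states, and define on them

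$$F=(1,1,-1,-1),\qquad H=(t+\tfrac13,\ t-\tfrac13,\ -t+\tfrac13,\ -t-\tfrac13).$$

Both functions sum to zero. The solutions of

$$\textstyle\sum\phi F=\sum\phi H=\sum\phi FH=0 \tag{E}$$

are the multiples of $(\frac13-t,\ \frac13+t,\ \frac13+t,\ \frac13-t)$.

For a small solution $\phi\ge0$, give $(C_1,C_2,W)$ probabilities proportional to the following functions of $W$, where $c,d=\pm1$:

$$\begin{aligned}\pi(0,0)&=\phi,&\pi(0,d)&=1-\tfrac12d\phi H,\\ \pi(c,0)&=1-\tfrac12c\phi F,\qquad&\pi(c,d)&=2-\tfrac12cF-\tfrac12dH+\tfrac14cd\,\phi FH.\end{aligned}$$

Given these three states, let $Y_1,Y_2$ be independent signs. The mean of $Y_i$ is $C_i/2$ if $C_i\ne0$. If $C_i=0$, it is $F(W)/2$ for $i=1$ and $H(W)/2$ for $i=2$.

For each of the three values of $d$ we have $F\pi(0,d)+\pi(1,d)-\pi(-1,d)=0$. So $Y_1$ is independent of $(W,C_2,Y_2)$. By (E) and $\sum F=0$, the mean of $Y_1$ given $C_1=0$ and any values of $C_2,Y_2$ is zero. The remaining conditions on $Y_1$ hold by construction, and $Y_2$ is treated symmetrically. Thus (SM) holds.

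Let $P_t$ be the system with $\phi=0$. Its normalizing constant is 48, and it is affine in $t$. For $|t|<\frac13$ we can take $\phi>0$ and let it tend to zero, so $P_t$ is a strong limit. The case $|t|=\frac13$ follows because strong limits form a closed set.

Conversely, let positive strongly Markovian systems tend to $P_t$, and condition them on $C_1=C_2=0$. By (SM), the means of $Y_1,Y_2$ given $W$ tend to $F/2,H/2$, and their overall means tend to zero. Moreover $Y_1$ and $Y_2$ are independent, whether or not $W$ is given. So any limit point of the conditional distributions of $W$ satisfies (E). This forces $|t|\le\frac13$.

Finally, a polynomial vanishing on the middle of the segment vanishes on all of it. ∎

These examples use at least five sites. To reverse Theorem 1 we need an example on the diamond itself, and this takes more work.

Let the sites be $a,b,c,d$, with $a,b$ nonadjacent, and let $c,d$ have states $0,\dots,8$. Regard $M_{ij}=P(\cdot,\cdot,i,j)$ as a matrix indexed by $\Omega_a\times\Omega_b$, and let the index 9 stand for summation over $0,\dots,8$. Then (SM) says that all the $M_{ij}$, for $0\le i,j\le9$, have rank at most one.

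Put $e_9=-1$ and $e_i=1$ otherwise, and write $e_ie_jM_{ij}=s_{ij}\otimes t_{ij}$. We obtain a $10\times10$ array whose rows and columns sum to zero. Sylvester's rank inequality gives, along each row or column,

$$\dim\operatorname{span}\{s_{ij}\}+\dim\operatorname{span}\{t_{ij}\}\le10. \tag{R}$$

Where equality holds, neither dimension can change under a small perturbation. We shall use this rigidity through the following lemma, proved in the appendix.

**Lemma 3.** Let $U=\mathbb R^5$, and suppose any five of $u_1,\dots,u_6\in U$ are independent. Let $A_i^n$ be five-dimensional subspaces of $U\otimes U$ tending to $u_i\otimes U$ as $n\to\infty$. For large $n$ there are linear maps $\Lambda_n$, tending to the identity, with the following property: every five-dimensional subspace meeting all six $A_i^n$ nontrivially is carried by $\Lambda_n$ onto a subspace of the form $U\otimes v$.

**Theorem 5.** On the diamond there is a strongly Markovian system $P$, with 25, 22, 9, and 9 states at $a,b,c,d$, that is not a strong limit. In fact, every strongly Markovian system on these state spaces sufficiently near $P$ forbids $X_c=X_d=0$.

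*Proof.* *(a) Construction.* Let $I=\{1,\dots,9\}$. In $U=\mathbb R^5$ take

$$\begin{aligned}u_1&=(1,1,0,0,0),&u_2&=(1,0,1,0,0),&u_3&=(1,-1,-1,0,0),\\ u_4&=(1,0,0,1,0),&u_5&=(1,0,0,0,1),&u_6&=(1,0,0,-1,-1),\end{aligned}$$

and $u_7=u_8=u_9=(1,0,0,0,0)$. The only relation among the first six is $u_1+u_2+u_3=u_4+u_5+u_6$, so any five of them are independent.

Put $f=(1,1,0,1,0)$ and $f'=(1,0,1,0,1)$, and let

$$f_1=f_2=f_3=f_7=f,\qquad f_4=f_5=f_6=f_8=f',\qquad f_9=\tfrac12(f+f').$$

The plane $V=\langle f,f'\rangle$ meets each of $U_1=\langle u_1,u_2,u_3\rangle$ and $U_2=\langle u_4,u_5,u_6\rangle$ only in zero.

Leave the cell $(0,0)$ empty, and for $i,j\in I$ define

$$s_{ij}=u_i\otimes u_j,\qquad s_{0j}=f_j\otimes u_j,\qquad s_{i0}=u_i\otimes f_i.$$

Row 0 spans $A=f\otimes U_1+f'\otimes U_2$, and column 0 spans $B=U_1\otimes f+U_2\otimes f'$. Both have dimension 6. The two lines have the same space $D\subset\mathbb R^I$ of linear relations. With $[j]$ denoting the $j$th unit vector, a basis of $D$ is

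$$\alpha^1=[1]+[2]+[3]-3[7],\qquad\alpha^2=[4]+[5]+[6]-3[8],\qquad\alpha^3=[7]+[8]-2[9].$$

The space $D$ lies in the four-dimensional space $D_0$ of relations among $u_1,\dots,u_9$.

Let $\mathcal T$ be the space of real arrays $\tau$ on the 99 cells such that $\tau_{ij}s_{ij}$ sums to zero along every row and column. We claim that its row 0 and column 0 can be arbitrary elements $\alpha,\beta$ of $D$. Choose linear forms $\rho_i$ with $\sum_{i\in I}\rho_i(x)u_i=x$ for all $x\in U$, and put

$$\tau_{ij}=-\alpha_j\rho_i(f_j)-\beta_i\rho_j(f_i)\qquad(i,j\in I).$$

Since $\sum_j\alpha_jf_j\otimes u_j=0$, we get $\sum_{j\in I}\tau_{ij}u_j=-\beta_if_i$. This is the condition for row $i$, and the columns are symmetric. The claim follows. The arrays with $\alpha=\beta=0$ form $D_0\otimes D_0$, so $\dim\mathcal T=3+3+16=22$.

Let $t_{ij}\in\mathcal T^*$ be evaluation at the cell $(i,j)$. Then $s_{ij}\otimes t_{ij}$ sums to zero along every line.

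To obtain probabilities, take $\gamma=\alpha^1+\alpha^2+4\alpha^3=(1,\dots,1,-8)$. Add to $\gamma\otimes\gamma$ a small positive multiple of an array with $\alpha=\beta=\gamma$. The result $\tau^0\in\mathcal T$ has sign $e_ie_j$ in all 99 cells. Thus one linear form is positive on all the $e_ie_jt_{ij}$. Likewise the first coordinate is positive on all the $s_{ij}$.

In each of the two spaces, choose as coordinates a basis of linear forms close to the form just found. Then the $M_{ij}=e_ie_js_{ij}\otimes t_{ij}$ are $25\times22$ matrices with positive entries. We scale the coordinates so that $M_{99}$ has total mass 1, and set $M_{00}=0$. This defines $P$.

*(b) Rigidity.* Suppose that strongly Markovian systems with $M^n_{00}\ne0$ tend to $P$. Factor their arrays so that $s^n_{ij}\to s_{ij}$ and $t^n_{ij}\to t_{ij}$ on the 99 cells. Write $M^n_{00}=\epsilon_nx^n\otimes y^n$, with $\epsilon_n>0$ and unit vectors $x^n,y^n$. Passing to a subsequence, let $x^n\to x$ and $y^n\to y$.

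In a row $i\in I$, the $s_{ij}$ span $u_i\otimes U$. The $t_{ij}$ span at least five dimensions, as we see by restricting $\gamma\otimes D_0$ and $\tau^0$ to that row. By (R), for large $n$ the $s^n_{ij}$ of this row span exactly five dimensions, and their span tends to $u_i\otimes U$. In the same way each column $j\in I$ spans five dimensions.

Each such column meets rows $1,\dots,6$, so Lemma 3 shows that $\Lambda_ns^n_{0j}$ has rank one in $U\otimes U$. We can therefore write

$$\Lambda_ns^n_{0j}=f^n_j\otimes v^n_j,\qquad f_j^n\to f_j,\quad v^n_j\to u_j\qquad(j\in I).$$

Let $A'$ and $B'$ be the spans of the $t_{0j}$ and of the $t_{i0}$. Since $\alpha,\beta\in D$ can be chosen independently, these spans have dimension 3 and meet only in zero. Apply (R) to the perturbed row 0, with $x^n,y^n$ in the corner, and pass to the limit. We find that $x\in A$ or $y\in A'$. Column 0 gives $x\in B$ or $y\in B'$.

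As $y\ne0$, it follows that $x\in A$ or $x\in B$. The array is symmetric under transposition together with exchange of the two factors $U$, so we may assume $x\in B$.

*(c) The contradiction.* Let $\pi$ be the orthogonal projection of $U$ with kernel $V$. It is injective on $U_1$ and on $U_2$. Hence $\bar x=(\pi\otimes1)x$ is a nonzero element of $U\otimes V$.

Let $\pi_n\to\pi$ be the orthogonal projections with kernels $\langle f_7^n,f_8^n\rangle$, and put $h^n_j=\pi_nf_j^n$. Thus $h_7^n=h_8^n=0$. Apply $(\pi_n\otimes1)\Lambda_n$ to the relation along row 0. For every $\tau\in\mathcal T$ this gives

$$\sum_{j\in I}t^n_{0j}(\tau)\,h_j^n\otimes v_j^n+\epsilon_n\,y^n(\tau)\,(\pi_n\otimes1)\Lambda_nx^n=0.$$

Divide by $\epsilon_n+\max_j|h_j^n|$ and pass to a subsequence. We obtain $\epsilon\ge0$ and vectors $h_j$, with $h_7=h_8=0$ and $\epsilon+\max_j|h_j|=1$, such that

$$\sum_{j\in I}\tau_{0j}\,h_j\otimes u_j+\epsilon\,y(\tau)\,\bar x=0\qquad\text{for all }\tau\in\mathcal T.$$

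Choose $\tau$ with row 0 equal to $\alpha^1$. The sum then lies in $U\otimes U_1$ and the last term in $U\otimes V$, so both vanish. Hence $h_1=h_2=h_3=0$. In the same way $\alpha^2$ gives $h_4=h_5=h_6=0$, and $\alpha^3$ gives $h_9=0$.

It follows that $\epsilon=1$, and so $y(\tau)=0$ for every $\tau$. This is impossible, since $y$ is a unit vector. ∎

**Corollary.** Every strongly Markovian system on $G$, for every choice of finite state spaces, is a strong limit if and only if $G$ has no induced diamond.

*Proof.* One direction is Theorem 1. For the other, place the system of Theorem 5 on an induced diamond, and make each remaining site independent of everything else. The result satisfies (SM). It is not a strong limit, because a subsystem of a strong limit is a strong limit. ∎

The square and the diamond thus exchange roles. Ordinary Markov systems on the square need not be limits of positive ones, and adding a diagonal removes the difficulty [2]. For strongly Markovian systems the square causes no difficulty, and adding a diagonal creates one.

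## 4. SUGGESTIONS FOR FURTHER WORK

The number of spare states produced by Theorem 2 is very large, because each use of Lemma 2 multiplies the states in a whole environment. Theorem 3 gives a lower bound that is only linear in the number of sites. What is the true order of growth?

We have not tried to minimize the example in Theorem 5. It would be interesting to know how few states allow a persistent barrier on the diamond. More generally, which graphs admit one when each site has at most three states?

Theorem 4 shows that a test for strong limits must involve inequalities. In that example the test is a linear program for the distribution of $w$ given the barrier, while the obstruction in Theorem 5 comes from ranks. For which graphs does linear programming suffice?

Finally, condition (N) is local and makes sense on an infinite lattice. Can a translation-invariant strongly Markovian field be approximated, with finitely many spare states, by positive ones that are also translation invariant? Our construction visits the sites in order and does not preserve this symmetry.

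## APPENDIX

*Proof of Lemma 1.* For a nonempty $J\subseteq[n]$ and a real number $r$, define a random vector $\zeta(J,r)$ as follows. It vanishes outside $J$. On $J$, choose signs uniformly subject to their product being 1, and multiply the first by $r$. The product of the coordinates over $J$ is then $r$, and the product over any other nonempty set has mean zero. The twins below are indexed by the outcomes of such choices of sets and signs.

Consider first a nonblank state, and put $\chi^-=0$ on all its twins. If $n=1$, put $\chi^+=1$ and do not split. If $n\ge2$, give the named twin the fraction $1-\epsilon$ of the weight, with $\chi^+=(1,\dots,1)$. Divide the rest according to

$$\chi^+=\zeta(J,r)+\zeta([n]-J,\,1/r),$$

where $J$ is a uniform nonempty proper subset and the two terms are independent given $J$. The full product is always 1. On this part of the weight, every nonempty proper product has mean $(r+1/r)/(2^n-2)$. So (a) holds if

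$$r+1/r=-(2^n-2)(1-\epsilon)/\epsilon.$$

The right side is at most $-2$, so a real $r$ exists. Condition (c) holds as well.

For the blank, put $\nu=p(o)/2$. The twin named $o$ gets weight $\nu$, with $\chi^+=0$ and $\chi^-=(1,\dots,1)$. On the other half, choose a nonempty $J$ uniformly and take

$$\chi^-=\zeta\big(J,\ (2^n-1)(1-\nu)/\nu\big).$$

Each nonempty product of the $\chi_j^-$ then has weighted sum $\nu+(1-\nu)=1$, which is (b). Finally, using new signs, take $\chi^+=\zeta([n],\,1-\chi^-_{[n]})$. This gives (a) and (c). ∎

*Proof of Lemma 3.* We have $U\otimes U=\bigoplus_{i\le5}u_i\otimes U$. So for large $n$ there are maps tending to the identity that carry $A_i^n$ onto $u_i\otimes U$ for $i\le5$.

Write $u_6=\sum_{i\le5}\mu_iu_i$, where every $\mu_i\ne0$. The image of $A_6^n$ has the form $\{\sum_i\mu_iu_i\otimes g_i^nv:v\in U\}$, with linear maps $g_i^n$ tending to the identity. Compose with $(g_i^n)^{-1}$ on the $i$th summand. The resulting $\Lambda_n$ carries $A_i^n$ onto $u_i\otimes U$ for all six $i$.

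Now let a five-dimensional subspace contain nonzero vectors $u_i\otimes v_i$ for $i\le6$. The first five are independent, so they span it. The sixth is $\sum_i\mu_iu_i\otimes v_6$, and it lies in their span only if each $v_i$ is proportional to $v_6$. The subspace is therefore $U\otimes v_6$. ∎
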